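\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\fR}{\mathfrak{R}}
\newcommand{\oR}{\overline{\mathfrak{R}}}
\newcommand{\rp}{\mathrm{p}}
\newcommand{\rn}{\mathrm{n}}
\newcommand{\ru}{\mathrm{u}}
\newcommand{\pp}{p_\rp}
\newcommand{\pip}{\pi_\rp}
\newcommand{\pin}{\pi_\rn}
\newcommand{\Np}{{n_\rp}}
\newcommand{\Nu}{{n_\ru}}
\newcommand{\Xp}{\mathcal{X}_\rp}
\newcommand{\Xu}{\mathcal{X}_\ru}
\newcommand{\hR}{\widehat{R}}
\newcommand{\hRpu}{\widehat{R}_\mathrm{pu}}
\newcommand{\tRpu}{\widetilde{R}_\mathrm{pu}}
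\newcommand{\sRpu}{\check{R}_\mathrm{pu}}
\newcommand{\tg}{\widetilde{g}_\mathrm{pu}}
\newcommand{\sg}{\check{g}_\mathrm{pu}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Positive-Unlabeled Learning with Soft-Label Risk Estimator\\and Relaxed Rademacher Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning from \emph{positive} (P) and \emph{unlabeled} (U) data with the non-negative risk estimator of Kiryo et al.\ is meant for flexible models and few P data. Its estimation error bound, however, charges the full Rademacher complexity of the model to the P data. We show that the estimator itself can fail for this reason, and we propose a \emph{soft-label risk estimator} that is non-negative at every data point. In its bound, the P term drops to a \emph{relaxed Rademacher complexity}: the least value, over $L_1$ covers of the model, of the radius of the cover plus its Rademacher complexity. The U term keeps its order, nothing is assumed about the labels, and the marginal is unknown. For every model and marginal, we prove that the new P term is optimal up to a logarithm and an additive root-$n$ term. This holds for risk estimation with any fixed class prior, and for learning with symmetric losses and balanced classes. For a norm-bounded linear model, the new method attains the root-$n$ rate while unbiased and non-negative PU learning have constant error.
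\end{abstract}

\section{Introduction}

\emph{Positive-unlabeled} (PU) \emph{learning}, studied since \cite{denis}, trains a binary classifier without any labeled \emph{negative} (N) data. Typically P data are scarce and U data are cheap.

Methods based on risk estimation fall into two groups. \emph{Unbiased PU} (uPU) learning rewrites the risk as a signed combination of expectations over P and U data \cite{dp14,dp15,niu}. \emph{Non-negative PU} (nnPU) learning, due to Kiryo et al.\ \cite{kiryo}, clips the part of this combination that should not be negative. Other corrections followed \cite{lu}; see \cite{wang} for a recent survey. The general guarantees in both groups add a Rademacher complexity on P data to one on U data. For VC classes and worst-case distributions such bounds are essentially optimal \cite{mansouri}. Faster rates are known under conditions on the labels, such as realizability \cite{liu} or, in the one-sample setting, a margin condition \cite{coudray}.

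However, a model that can memorize the P data has Rademacher complexity of constant order on them. The main theorem of \cite{kiryo} is then vacuous, however many U data there are, although this is the situation for which nnPU was designed.

We therefore use non-negativity in a stronger form. Every data point receives a \emph{soft label} in $[0,1]$, and these labels are fitted to the P data on a simplified copy of the model. The resulting \emph{estimation error bound} is never worse than that of \cite{kiryo} by more than an absolute constant, needs fewer assumptions, and has a P term that can be smaller by an unbounded factor. We also give a nearly matching lower bound for each model and each marginal. It holds even for methods that know the marginal.

Several ingredients have precedents outside PU learning. Covers under a known marginal go back to \cite{benedek}, and covers built from U data appear in \cite{balcan}. The closest works are \cite{hu} and \cite{bartl}. Hu et al.\ \cite{hu} fit a $[0,1]$-valued predictor on a cover of test functions, and for a known marginal they determine the sample complexity up to powers of the accuracy. Bartl and Mendelson \cite{bartl} estimate means uniformly at the Gaussian rate, given an approximation of the $L_2$ metric and a moment condition. Fitting under constraints by matching moments is familiar from \cite{huang,juditsky}, and \cite{chapel} matches P data to part of the U data by partial transport. Splitting a class into an $L_1$-small part and a regular part is the idea behind the Bernoulli theorem \cite{bednorz}. To our knowledge, the upper and lower bounds in terms of the relaxed complexity are new.

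Section~\ref{sec:review} reviews nnPU learning and Section~\ref{sec:method} introduces the new estimator. Section~\ref{sec:theory} states the bounds, Section~\ref{sec:examples} applies them, and Section~\ref{sec:concl} concludes.

\section{Non-negative PU learning}
\label{sec:review}

We first recall the setting and the main theorem of \cite{kiryo}.

\paragraph{Problem settings}
The pair $(X,Y)$ takes values in $\mathbb{R}^d\times\{\pm1\}$. Its class-conditional distributions are $\pp$ and $p_\rn$, and its marginal is $p=\pip\pp+\pin p_\rn$. The class prior $\pip=1-\pin\in(0,1)$ is known. We observe two independent i.i.d.\ samples, $\Xp$ of size $\Np$ from $\pp$ and $\Xu$ of size $\Nu$ from $p$. We write $\bE_\rp,\bE_\rn,\bE_\ru$ for expectations under $\pp,p_\rn,p$.

The model $\cG$ consists of functions bounded by $C_g$. On $|t|\le C_g$, the loss $\ell(t,y)$ lies in $[0,C_\ell]$ and is $L_\ell$-Lipschitz in $t$. It is \emph{symmetric} if $\ell(t,+1)+\ell(t,-1)$ is constant, as for the sigmoid loss $1/(1+e^{ty})$. For measurability, suprema are taken over countable classes; continuously parameterized models are included by passing to a dense set of parameters. As in \cite{kiryo}, minimizers over $\cG$ are assumed to exist.

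\paragraph{Risk estimators}
Let $R_\rp^\pm(g)=\bE_\rp[\ell(g(X),\pm1)]$, define $R_\rn^-$ and $R_\ru^-$ likewise, and let hats denote sample averages. Put
\[
f_g=\ell(g,-1)-\ell(g,+1),\qquad \cF=\{f_g\mid g\in\cG\}.
\]
The risk, with minimizer $g^*$ in $\cG$, is
\begin{equation}\label{eq:risk}
R(g)=\pip R_\rp^+(g)+\pin R_\rn^-(g)=R_\ru^-(g)-\pip\bE_\rp[f_g].
\end{equation}
The quantity $\widehat B(g)=\hR_\ru^-(g)-\pip\hR_\rp^-(g)$ is unbiased for $\pin R_\rn^-(g)\ge0$. The uPU and nnPU estimators are
\[
\hRpu(g)=\pip\hR_\rp^+(g)+\widehat B(g),\qquad
\tRpu(g)=\pip\hR_\rp^+(g)+\max\{0,\widehat B(g)\}.
\]

\paragraph{Justification}
Let $\fR_{n,q}(\cH)=\bE\sup_{h\in\cH}\frac1n\sum_{i=1}^n\sigma_ih(x_i)$, where the $x_i$ are i.i.d.\ from $q$ and the $\sigma_i$ are independent uniform signs. Let
\[
\chi=2\pip/\sqrt{\Np}+1/\sqrt{\Nu},\qquad
C_\delta=C_\ell\sqrt{\ln(2/\delta)/2},\qquad
C'_\delta=C_\ell\sqrt{\ln(1/\delta)/2}.
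\]
Theorem~4 of \cite{kiryo} assumes that $\cG$ is closed under negation and that $\inf_gR_\rn^-(g)\ge\alpha>0$. It states that, with probability at least $1-\delta$, the minimizer $\tg$ of $\tRpu$ satisfies
\begin{equation}\label{eq:old}
R(\tg)-R(g^*)\le16L_\ell\pip\fR_{\Np,\pp}(\cG)+8L_\ell\fR_{\Nu,p}(\cG)+2C'_\delta\chi+2C_\ell\pip\Delta,
\end{equation}
where $\Delta$ decays exponentially at a rate depending on $\alpha$. We call the first two terms the \emph{P term} and the \emph{U term}.

\section{Soft-label PU learning}
\label{sec:method}

This section explains why a new estimator is needed and then constructs one.

\subsection{Motivation}
\label{sec:motivation}

Consider the following problem. Let $\pip=1/2$ and $X=(Y,e_J)$, where $e_J$ is a uniformly random standard basis vector of $\mathbb{R}^{\Np^2}$, independent of $Y$. The first feature is the label and the others are noise. Take $\Nu=\Np^2$, the sigmoid loss, and the model of all functions $v^\top x+c$ with $\|v\|^2+c^2\le4\Np+1$, clipped to $[-1,1]$.

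\begin{proposition}\label{prop:fail}
Let $\zeta$ satisfy $\zeta(0)=0$ and $\zeta(t)\ge t$ for all $t$. In the problem above, with probability tending to one as $\Np\to\infty$, every minimizer $g$ of $\pip\hR_\rp^+(g)+\zeta(\widehat B(g))$ has $R(g)-R(g^*)\ge0.13$.
\end{proposition}

This covers uPU, nnPU and the absolute-value correction of \cite{lu}. Each of them rewards a function for being positive on the P data, even if it is positive on almost no other point. The U data show that such a set has little mass under $p$, and $\pip\pp\le p$ then shows that it has little mass under $\pp$. The nnPU estimator uses only one integral of this inequality for each $g$. We shall use it at every point.

\subsection{Soft-label risk estimator}

If $\pip\Nu<3\Np$, the U term of \eqref{eq:old} already dominates the P term up to a constant (see \eqref{eq:thin}), and we set $\sRpu=\tRpu$. For the rest of this section, suppose that $\pip\Nu\ge3\Np$, and let
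\[
N=\Np+\Nu,\qquad m=\lceil\Np/\pip\rceil,\qquad \kappa=\pip+\Np/\Nu,\qquad \lambda=\pip/\kappa.
\]
Shuffle $\Xp$ and $\Xu$ together uniformly at random into a \emph{pool} $z=(z_1,\ldots,z_N)$, and let $I$ be the set of positions of the P data. For soft labels $w\in[0,1]^N$, define
\begin{equation}\label{eq:soft}
R_w(g)=\frac1\Nu\sum_{i=1}^N\bigl[\lambda w_i\,\ell(g(z_i),+1)+(1-w_i)\,\ell(g(z_i),-1)\bigr].
\end{equation}
Every summand is non-negative. The factor $\lambda$ compensates for the extra positives in the pool, so that $R_w(g)$ is unbiased when $w$ indicates the true positives. The \emph{soft-label risk estimator} is $\sRpu=R_{\check w}$, with $\check w$ chosen below, and $\sg$ denotes its minimizer in $\cG$.

\subsection{Implementation}

The labels enter \eqref{eq:soft} only through the functions $\psi_g=\ell(g,-1)-\lambda\ell(g,+1)$, whose class we denote by $\Psi$. For a set $H\subseteq[-C_\ell,C_\ell]^N$ of \emph{proxies}, let
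\[
\varepsilon(H)=\sup_{g\in\cG}\inf_{h\in H}\frac1N\sum_{i=1}^N|\psi_g(z_i)-h_i|,\qquad
r(H)=\bE_{A,\sigma}\sup_{h\in H}\frac1m\sum_{i\in A}\sigma_ih_i,
\]
where $A$ is a uniformly random set of $m$ positions. The second quantity is a variant of the transductive Rademacher complexity \cite{elyaniv}. The labels are found in three steps.

\begin{enumerate}
\item Let $H_0$ minimize $\Gamma(H)=\varepsilon(H)+r(H)$ over the non-empty subsets of the finite grid $\{jC_\ell/N\mid j\in\mathbb{Z},\ |j|\le N\}^N$. Break ties in a fixed order.
\item Let $H_1=\{(\psi_g(z_i))_{i\le N}\mid g\in\cG\}$ and $\widehat r=\bE_\sigma\sup_g\frac1\Np\sum_{i\in I}\sigma_i\psi_g(z_i)$. Set $H=H_0$ if $\Gamma(H_0)\le\pip\widehat r$, and $H=H_1$ otherwise.
\item Let $\check w$ be the least-norm minimizer over $[0,1]^N$ of the convex function
\[
Q(w)=\sup_{h\in H}\Bigl|\frac1\Nu\sum_{i=1}^Nw_ih_i-\frac\kappa\Np\sum_{i\in I}h_i\Bigr|.
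\]
\end{enumerate}
There is no tuning parameter, and neither $p$ nor $\delta$ is an input. Step~1 sees the locations of the P data, but it is not told which points of the pool they are. This prevents the proxies from overfitting. Our results are statistical, and we do not claim that these steps are computationally efficient.

\section{Theoretical analyses}
\label{sec:theory}

We now bound the error of $\sg$ and show that the P term is nearly optimal. Proofs are deferred to the appendix.

\subsection{Estimation error}

For a uniformly bounded class $\cF$, define its \emph{relaxed Rademacher complexity} by
\begin{equation}\label{eq:relaxed}
\oR_{n,p}(\cF)=\inf_{\cH}\Bigl\{\sup_{f\in\cF}\inf_{h\in\cH}\|f-h\|_{L_1(p)}+\fR_{n,p}(\cH)\Bigr\}.
\end{equation}
Here $\cH$ ranges over all countable, uniformly bounded classes of measurable functions, and need not be a subset of $\cF$. This quantity is non-increasing in $n$ and at most $\fR_{n,p}(\cF)$. Clipping a cover of $\cG$ to $[-C_g,C_g]$ and applying the contraction lemma gives $\oR_{n,p}(\cF)\le2L_\ell\oR_{n,p}(\cG)$.

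\begin{theorem}[Estimation error bound]\label{thm:main}
Let $m=\lceil\Np/\pip\rceil$ and
\[
\mathcal{E}_\delta=\min\bigl\{L_\ell\pip\fR_{\Np,\pp}(\cG),\ \oR_{m,p}(\cF)\bigr\}+L_\ell\fR_{\Nu,p}(\cG)+C_\delta\chi.
\]
There is an absolute constant $C$ such that, for every distribution, all $\Np,\Nu\ge1$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
R(\sg)-R(g^*)\le C\,\mathcal{E}_\delta.
\]
\end{theorem}

The first entry of the minimum recovers \eqref{eq:old} up to a constant, without $\alpha$ and without closure under negation. The second entry is the improvement. The P data pay only for the best cover of the model under the unknown marginal, and the complexity of the whole model is paid for by the U data. Theorem~\ref{thm:main} follows from a uniform deviation bound, which improves Lemma~5 of \cite{kiryo} in the same way.

\begin{lemma}\label{lem:dev}
With an absolute constant $C$ and probability at least $1-\delta$,
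\[
\sup\nolimits_{g\in\cG}|\sRpu(g)-R(g)|\le C\,\mathcal{E}_\delta.
\]
\end{lemma}

Section~\ref{sec:examples} will show that $\tg$ does not obey the bound of Theorem~\ref{thm:main}. For comparison, an elementary argument still removes both assumptions from \eqref{eq:old} and divides its complexity terms by four.

\begin{proposition}\label{prop:nnpu}
Let $b^*=\bE[\tRpu(g^*)]-R(g^*)$. Then $b^*\le C_\ell\chi/4$, and with probability at least $1-\delta$,
\[
R(\tg)-R(g^*)\le4L_\ell\pip\fR_{\Np,\pp}(\cG)+2L_\ell\fR_{\Nu,p}(\cG)+2C'_\delta\chi+b^*.
\]
\end{proposition}

Here $b^*$ is the bias at the single function $g^*$, whereas the last term of \eqref{eq:old} accounts for twice the largest bias over $\cG$.

\subsection{Optimality}

Fix $\cG$, $\ell$, $\pip$ and $p$. Call $\pp$ \emph{admissible} if $\pip\pp\le p$; these are exactly the P distributions compatible with $p$ and $\pip$. Define
\[
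M^{\mathrm{dev}}_\Np=\inf_{\hR}\sup_{\pp}\bE\sup_{g\in\cG}|\hR(g)-R(g)|,\qquad
M^{\mathrm{est}}_\Np=\inf_{\widehat g}\sup_{\pp}\bE\bigl[R(\widehat g)-\inf_{\cG}R\bigr].
\]
The suprema are over admissible $\pp$. The risk estimator $\hR$ and the $\cG$-valued learner $\widehat g$ receive $\Np$ P data, may be randomized, and \emph{know $p$ exactly}. In particular, they can generate unlimited U data.

\begin{theorem}[Lower bound for every model and marginal]\label{thm:lower}
For all $\cG$, $\ell$, $\pip$, $p$ and $\Np$,
\[
M^{\mathrm{dev}}_\Np\ge\frac{\pip\pin}{16\ln(e\Np)}\Bigl(\oR_{\Np,p}(\cF)-\frac{6C_\ell}{\sqrt\Np}\Bigr).
\]
If $\ell$ is symmetric and $\pip=1/2$, the same bound holds for $M^{\mathrm{est}}_\Np$.
\end{theorem}

Since $m\ge\Np$, the P term of $\mathcal{E}_\delta$ is at most $\oR_{\Np,p}(\cF)$. For a fixed class prior it is therefore optimal up to a factor $\cO(\ln(e\Np))$ and an additive $\cO(C_\ell/\sqrt\Np)$, a term that $\mathcal{E}_\delta$ contains anyway. Some restriction is needed for $M^{\mathrm{est}}_\Np$, because for small $\pip$ a complex model may contain one function that is optimal for every admissible $\pp$.

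The logarithm disappears asymptotically for models of finite Gaussian width. Let $\mathbb{G}$ be the centered Gaussian process on $\cF$ with covariance $\mathrm{Cov}_p(f,f')$, and let $\omega=\bE\sup_{f\in\cF}\mathbb{G}(f)\in[0,\infty]$.

\begin{theorem}[Root-$n$ regime]\label{thm:gauss}
There is an absolute constant $C$ such that $\oR_{n,p}(\cF)\le C(\omega+C_\ell)/\sqrt n$ for every $n$. Conversely,
\[
\liminf\nolimits_{n\to\infty}\sqrt n\,M^{\mathrm{dev}}_n\ge\pip\omega/7,
\]
and the same holds for $M^{\mathrm{est}}_n$ if $\ell$ is symmetric and $\pip=1/2$.
\end{theorem}

In these settings, then, our P term is $\cO(1/\sqrt\Np)$ whenever any method that knows $p$ attains this rate uniformly over admissible $\pp$.

\section{Examples}
\label{sec:examples}

This section evaluates the relaxed complexity in three cases.

\paragraph{The motivating problem}
In Section~\ref{sec:motivation}, cover $\cG$ by the $[-1,1]$-valued functions of the first feature. These have Rademacher complexity at most $\sqrt{2/m}$. By the Cauchy--Schwarz inequality, deleting the noise weights changes $g$ by at most $\sqrt{4\Np+1}/\Np$ in $L_1(p)$. The usual bound for linear models gives
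\begin{equation}\label{eq:linear}
\fR_{\Nu,p}(\cG)\le\sqrt{3(4\Np+1)/\Nu}=\cO(1/\sqrt\Np).
\end{equation}
Theorem~\ref{thm:main} thus yields $R(\sg)-R(g^*)=\cO_p(1/\sqrt\Np)$. On the same data, the errors of uPU and nnPU stay above $0.13$ by Proposition~\ref{prop:fail}.

\paragraph{Finite covers}
If $\cG$ has an $\epsilon$-cover of size $\mathcal{N}_\epsilon$ in $L_1(p)$, Massart's lemma \cite{ssbd} gives $\oR_{m,p}(\cG)\le\epsilon+C_g\sqrt{2\ln\mathcal{N}_\epsilon/m}$. So the P term is never larger, up to a constant, than the classical covering bound for a known marginal.

\paragraph{Deep networks}
Let $\cG$ consist of ReLU networks of depth $D$ without biases, with outputs clipped to $[-C_g,C_g]$. Let the weight matrices have Frobenius norms at most $B_1,\ldots,B_D$, and put $B=\prod_jB_j$. Suppose that $\bE_\ru[XX^\top]$ is finite, with eigenvalues $\tau_1\ge\tau_2\ge\cdots$, where $\tau_j=0$ for $j>d$.

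\begin{corollary}\label{cor:deep}
With an absolute constant $C$ and probability at least $1-\delta$,
\[
R(\sg)-R(g^*)\le CL_\ell B\sqrt D\Biggl(\sqrt{\frac{\sum_{j\le m}\tau_j}{m}}+\sqrt{\frac{\sum_{j\le d}\tau_j}{\Nu}}\Biggr)+C\,C_\delta\chi.
\]
\end{corollary}

The P data pay only for the top $m$ eigenvalues. Suppose that $\pip$ is fixed and $\tau_j\asymp j^{-\beta}$ with $0<\beta<1$. Then the first square root is $\cO(\Np^{-\beta/2})$ in every dimension. Inserting the same network bound \cite{golowich} into \eqref{eq:old} gives $\cO(\sqrt{d^{1-\beta}/\Np})$ in its place.

\section{Conclusions}
\label{sec:concl}

Imposing non-negativity at every data point replaces the Rademacher complexity on P data by a relaxed complexity, and leaves the order of the U term unchanged. The relaxed complexity is nearly optimal for each model and marginal, and nnPU does not attain it. We have not closed the logarithmic gap at finite sample sizes, and we make no optimality claim for the U term or for the dependence on $\pip$. An efficient approximation of the proxy selection for deep networks would be a useful next step.

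\appendix
\section{Proofs}

Throughout, $n=\Np$ and $\pi=\pip$, and $a\lesssim b$ means $a\le Cb$ for an absolute constant $C$.

\subsection{Preliminaries}

We use symmetrization, McDiarmid's inequality and the contraction lemma in their standard forms \cite[Chapter~26]{ssbd}. The last says that applying an $L$-Lipschitz function to each coordinate, possibly a different one for each, multiplies a Rademacher average by at most $L$. In particular, the class $\cH$ in \eqref{eq:relaxed} may be clipped to any interval containing the range of $\cF$.

Call a sequence $u$ \emph{regular} if $u(0)=0$, $u(k)$ is non-decreasing, and $u(k)/k$ is non-increasing. Let $u(k)=\bE\sup_h\sum_{i\le k}\xi_i(h)$ for exchangeable random functions $\xi_i$. Then $u(k)/k$ is non-increasing, because an average is the mean of its leave-one-out averages. The sequence is non-decreasing if the $\xi_i$ are non-negative or, by Jensen's inequality, if they carry independent uniform signs. In particular, $k\fR_{k,q}(\cH)$ is regular.

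\begin{lemma}\label{lem:thin}
Let $u$ be regular, and let $T$ be binomial or hypergeometric with mean $\mu>0$. Then $\bE[u(T)]\ge\min\{\mu,n\}\,u(n)/(2n)$.
\end{lemma}

\begin{proof}
Regularity gives $u(T)\ge\min\{T,n\}u(n)/n$. Put $a=\min\{1,n/\mu\}$ and $b=a\mu=\min\{\mu,n\}$. We have $\min\{T,n\}\ge aT-(aT)^2/(4n)$ and $\bE[T^2]\le\mu+\mu^2$. Hence $\bE\min\{T,n\}\ge b-(ab+b^2)/(4n)\ge b/2$.
\end{proof}

Among $k$ labeled draws from $p$, the number of positives is binomial with mean $\pi k$. Dropping the negatives cannot increase the expected supremum of a Rademacher sum. Therefore
\begin{equation}\label{eq:thin}
\min\{\pi k,n\}\,\fR_{n,\pp}(\cH)\le2k\,\fR_{k,p}(\cH).
\end{equation}

\subsection{Proof of Proposition~\ref{prop:fail}}

Let $\ell_0=1/(1+e)$. All losses lie in $[\ell_0,1-\ell_0]$, and the function $g(X)=Y$ shows that $R(g^*)=\ell_0$.

For $c\in[-1,1]$, let $g_c\in\cG$ have bias $c$, weight $2$ on each noise coordinate seen in $\Xp$, and weight $0$ elsewhere. Then $g_c=1$ on $\Xp$, so $\widehat B(g_c)=\hR_\ru^-(g_c)-(1-\ell_0)/2$. This is continuous in $c$ and positive at $c=1$. The function $g_{-1}$ equals $-1$ outside a set of mass at most $1/n$, so $\widehat B(g_{-1})\to(3\ell_0-1)/2<0$ in probability. With probability tending to one, some $g_c$ therefore has $\widehat B(g_c)=0$ and objective value $\ell_0/2$.

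The objective dominates $\hRpu$. On this event every minimizer $g$ thus satisfies
\[
\ell_0/2\ge\hRpu(g)=\hR_\rp^+(g)+\hR_\ru^-(g)-1/2\ge\ell_0+\hR_\ru^-(g)-1/2,
\]
that is, $\hR_\ru^-(g)\le(1-\ell_0)/2$. By \eqref{eq:linear}, symmetrization and McDiarmid's inequality, $\sup_\cG|\hR_\ru^--R_\ru^-|\to0$ in probability. Since the loss is symmetric,
\[
R(g)=1/2-R_\ru^-(g)+R_\rn^-(g)\ge3\ell_0/2-o_p(1).
\]
It remains to note that $\ell_0/2>0.134$. \qed

\subsection{Proof of Lemma~\ref{lem:dev}}

Rescale the loss so that $C_\ell=1$, and put
\[
t=\ln(2/\delta),\qquad a_\rp=\pi\sqrt{t/n},\qquad a_\ru=L_\ell\fR_{\Nu,p}(\cG)+\sqrt{t/\Nu}.
\]
Below, \emph{w.h.p.}\ means with probability at least $1-\delta/20$. Fewer than twenty such events are used, and $\ln(40/\delta)\lesssim t$.

Suppose first that $\pi\Nu<3n$. Since $\bE[\widehat B(g)]\ge0$,
\[
|\tRpu-R|\le\pi|\hR_\rp^+-R_\rp^+|+\pi|\hR_\rp^--R_\rp^-|+|\hR_\ru^--R_\ru^-|.
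\]
W.h.p.\ the supremum of the right side over $\cG$ is $\lesssim L_\ell\pi\fR_{n,\pp}(\cG)+a_\rp+a_\ru$. By \eqref{eq:thin} with $k=\Nu$, we have $\pi\fR_{n,\pp}(\cG)\le6\fR_{\Nu,p}(\cG)$, which proves the lemma in this case.

From now on $\pi\Nu\ge3n$. Then $m\le\Nu$, $N\le2\Nu$, $\pi\le\kappa\le2\pi$ and $n\le\pi m\le2n$. Attach to the U data their hidden labels. Let $S\supseteq I$ be the set of positions of all positives in the pool, let $s$ be its indicator vector, and let $K=|S|$. Given $(I,S)$, the $z_i$ are independent, with law $\pp$ on $S$ and $p_\rn$ off $S$. This law does not depend on $I$. Together with the uniform shuffle, this shows that
\begin{equation}\label{eq:uniform}
\text{given $(z,S)$, the set $I$ is a uniformly random $n$-subset of $S$.}
\end{equation}
Also, $K-n$ is binomial with parameters $\Nu$ and $\pi$, so w.h.p.\ $|K/\Nu-\kappa|\lesssim\sqrt{t/\Nu}$.

\paragraph{Step 1: the true labels}
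We have $\bE[R_s(g)]=\lambda\kappa R_\rp^+(g)+\pin R_\rn^-(g)=R(g)$. Before shuffling, $\Nu R_s(g)$ is a sum of $N$ independent terms in $[0,1]$, each $L_\ell$-Lipschitz in the value of $g$. Symmetrization, contraction and \eqref{eq:thin} give, for either sign,
\[
\bE\sup_g\pm(R_s(g)-R(g))\le\frac{2L_\ell}{\Nu}\bigl(n\fR_{n,\pp}(\cG)+\Nu\fR_{\Nu,p}(\cG)\bigr)\le6L_\ell\fR_{\Nu,p}(\cG).
\]
By McDiarmid's inequality, w.h.p.\ $\sup_g|R_s(g)-R(g)|\lesssim a_\ru$.

\paragraph{Step 2: reduction to the proxies}
Write $h(A)$ for the average of a vector $h$ over a set $A$ of positions, and let $\mathcal{D}(H)=\sup_{h\in H}|h(I)-h(S)|$. Then
\[
Q(\check w)\le Q(s)\le|K/\Nu-\kappa|+\kappa\mathcal{D}(H).
\]
By \eqref{eq:soft}, $R_{\check w}(g)-R_s(g)=\frac1\Nu\sum_i(s_i-\check w_i)\psi_g(z_i)$. Because $|s_i-\check w_i|\le1$, replacing $\psi_g$ by its nearest proxy changes this by at most $(N/\Nu)\varepsilon(H)$. This is where the point-wise constraint is used. After the replacement, the absolute value is at most $Q(\check w)+Q(s)$. On the events above, therefore,
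\begin{equation}\label{eq:reduce}
\sup\nolimits_g|\sRpu(g)-R(g)|\lesssim\varepsilon(H)+\pi\mathcal{D}(H)+a_\ru.
\end{equation}

\paragraph{Step 3: the deviation of $H_0$}
We claim that w.h.p.
\begin{equation}\label{eq:dev0}
\pi\mathcal{D}(H_0)\lesssim r(H_0)+a_\rp+|K/\Nu-\kappa|.
\end{equation}
Condition on $(z,S)$, which fixes $H_0$. If $K<\kappa\Nu/2$, then $|K/\Nu-\kappa|\ge\pi/2$, and \eqref{eq:dev0} follows from $\mathcal{D}(H_0)\le2$. Otherwise $K\ge(\pi\Nu+n)/2$, so $K\ge2n$ and $K\ge\pi N/2$.

Let $i_1,\ldots,i_K$ be a uniformly random ordering of $S$. By \eqref{eq:uniform} we may take $I=\{i_1,\ldots,i_n\}$. Let $I'=\{i_{n+1},\ldots,i_{2n}\}$, and consider the regular sequence $u(k)=\bE\sup_{h\in H_0}\sum_{j\le k}\sigma_jh_{i_j}$. We have
\[
h(I)-h(S)=(1-n/K)\,\bE[h(I)-h(I')\mid I].
\]
Exchanging $i_j$ with $i_{n+j}$ preserves the law of the ordering. Jensen's inequality and symmetrization then give $\bE\sup_h\pm(h(I)-h(S))\le2u(n)/n$.

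For the random set $A$ in the definition of $r$, the size $|A\cap S|$ is hypergeometric with mean $mK/N\ge n/2$. Given its size, $A\cap S$ is uniform in $S$. Dropping the positions outside $S$ and using Lemma~\ref{lem:thin}, we get $m\,r(H_0)\ge\bE[u(|A\cap S|)]\ge u(n)/4$. Hence $\pi u(n)/n\le8r(H_0)$.

Finally, reveal $i_1,\ldots,i_n$ one at a time. The completions of two possible values of $i_j$ are matched by transposing these values, which changes $I$ in at most one element. So the Doob martingale of $\sup_h\pm(h(I)-h(S))$ has increments bounded by $2/n$. Azuma's inequality proves \eqref{eq:dev0}.

\paragraph{Step 4: the value of $\Gamma(H_0)$}
Choose a non-random class $\cH$ with values in $[-1,1]$, a number $\epsilon$, and functions $h_g\in\cH$ such that
\[
\sup\nolimits_g\|\psi_g-h_g\|_{L_1(p)}\le\epsilon,\qquad \epsilon+\fR_{m,p}(\cH)\le\oR_{m,p}(\Psi)+1/N.
\]
Let $\cH_z$ be the restriction of $\cH$ to the pool. Rounding $\cH_z$ to the grid shows that $\Gamma(H_0)\le\Gamma^\circ+2/N$, where
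\[
\Gamma^\circ=\sup_g\frac1N\sum_{i=1}^N|\psi_g-h_g|(z_i)+r(\cH_z).
\]
We bound the mean of each part. Symmetrization and contraction give
\[
\bE\sup_g\sum_{x\in\Xu}|\psi_g-h_g|(x)\le\Nu\bigl(\epsilon+2\fR_{\Nu,p}(\Psi)+2\fR_{\Nu,p}(\cH)\bigr).
\]
The summands are non-negative and $\pi\Nu\ge n$. By Lemma~\ref{lem:thin}, applied to the positives in $\Xu$, the corresponding expectation for $\Xp$ is at most twice the left side. Next, $A$ contains at most $n$ P data and at most $m$ U data. By \eqref{eq:thin} with $k=m$,
\[
m\,\bE[r(\cH_z)]\le n\fR_{n,\pp}(\cH)+m\fR_{m,p}(\cH)\le3m\fR_{m,p}(\cH).
\]
Since $m\le\Nu$, these bounds add up to $\bE[\Gamma^\circ]\le3\epsilon+9\fR_{m,p}(\cH)+12L_\ell\fR_{\Nu,p}(\cG)$.

The quantity $\Gamma^\circ$ is a symmetric function of $N$ independent points. Each position belongs to $A$ with probability $m/N$, so replacing one point changes $\Gamma^\circ$ by at most $4/N$. By McDiarmid's inequality, w.h.p.\ $\Gamma(H_0)\lesssim\oR_{m,p}(\Psi)+a_\ru$.

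To return to $\cF$, note that $\psi_g=f_g+(1-\lambda)\ell(g,+1)$ and $1-\lambda\le m/\Nu$. Adding the class $\{(1-\lambda)\ell(g,+1)\mid g\in\cG\}$ to a cover of $\cF$ gives a cover of $\Psi$ with no larger radius. Its Rademacher complexity is larger by at most $(m/\Nu)L_\ell\fR_{m,p}(\cG)\le L_\ell\fR_{\Nu,p}(\cG)$. Thus, on the same event,
\begin{equation}\label{eq:gamma}
\Gamma(H_0)\lesssim\oR_{m,p}(\cF)+a_\ru.
\end{equation}

\paragraph{Step 5: the choice between $H_0$ and $H_1$}
Clearly $\varepsilon(H_1)=0$. Given $(I,S)$, the points indexed by $I$ and by $S$ are i.i.d.\ samples from $\pp$, of sizes $n$ and $K\ge n$. Comparing both averages with $\bE_\rp$, we find that w.h.p.\ $\mathcal{D}(H_1)\lesssim\fR_{n,\pp}(\Psi)+\sqrt{t/n}$. By McDiarmid's inequality, w.h.p.\ $|\widehat r-\fR_{n,\pp}(\Psi)|\lesssim\sqrt{t/n}$. Hence
\begin{equation}\label{eq:dev1}
\pi\mathcal{D}(H_1)\lesssim\pi\widehat r+a_\rp,\qquad \pi\widehat r\lesssim L_\ell\pi\fR_{n,\pp}(\cG)+a_\rp.
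\end{equation}
All the events above hold together with probability at least $1-\delta$. Whichever set $H$ is selected, \eqref{eq:reduce}, \eqref{eq:dev0} and \eqref{eq:dev1} then give
\[
\sup\nolimits_g|\sRpu(g)-R(g)|\lesssim\min\{\Gamma(H_0),\pi\widehat r\}+a_\rp+a_\ru.
\]
By \eqref{eq:gamma} and \eqref{eq:dev1}, the right side is $\lesssim\mathcal{E}_\delta$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Since $\sRpu(\sg)\le\sRpu(g^*)$, we have $R(\sg)-R(g^*)\le2\sup_g|\sRpu(g)-R(g)|$. Now apply Lemma~\ref{lem:dev}. \qed

\subsection{Proof of Proposition~\ref{prop:nnpu}}

From $\hRpu(\tg)\le\tRpu(\tg)\le\tRpu(g^*)$ we obtain
\[
R(\tg)-R(g^*)\le\sup\nolimits_g\bigl(R(g)-\hRpu(g)\bigr)+\tRpu(g^*)-R(g^*).
\]
By \eqref{eq:risk}, symmetrization and contraction, the right side has mean at most $4L_\ell\pi\fR_{n,\pp}(\cG)+2L_\ell\fR_{\Nu,p}(\cG)+b^*$. Replacing a P point changes it by at most $4\pi C_\ell/n$, and replacing a U point by at most $2C_\ell/\Nu$. McDiarmid's inequality gives the stated bound. Finally, $\widehat B=\widehat B(g^*)$ has non-negative mean, so
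\[
b^*=\bE\max\{0,-\widehat B\}\le\tfrac12\bE|\widehat B-\bE\widehat B|\le\tfrac14C_\ell\sqrt{\pi^2/n+1/\Nu}\le C_\ell\chi/4.
\]
\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Rescale so that $C_\ell=1$. Norms and inner products of functions are taken under $p$. We obtain a random perturbation of $p$ from the dual of \eqref{eq:relaxed}, and then show that P data reveal little about it. Bounding a selection bias by mutual information follows \cite{russo}; for a multiscale use in upper bounds, see \cite{asadi}.

\paragraph{Step 1: a linear problem}
Let $\nu(f)=\bE_\rp[f]-\bE_\ru[f]$, and define
\[
\Lambda_n=\inf_{\widehat f}\sup_{\pp}\bE\bigl[\sup\nolimits_{f\in\cF}\nu(f)-\nu(\widehat f)\bigr],
\]
where $\widehat f$ is a randomized $\cF$-valued rule based on $\Xp$ and $p$, and $\pp$ is admissible. By \eqref{eq:risk}, $R(g)+\pi\nu(f_g)$ is determined by $p$. A risk estimator thus gives an estimator of $\nu$ with $1/\pi$ times its uniform error. Approximately maximizing the latter shows that $\Lambda_n\le2M_n^{\mathrm{dev}}/\pi$. If $\ell$ is symmetric and $\pi=1/2$, then $R(g)+\nu(f_g)/2$ is constant, so $M_n^{\mathrm{est}}=\Lambda_n/2$. In both cases the minimax quantity is at least $\pi\Lambda_n/2$. It suffices to prove that
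\begin{equation}\label{eq:goal}
\oR_{n,p}(\cF)\le8\ln(en)\Lambda_n/\pin+6/\sqrt n.
\end{equation}

\paragraph{Step 2: finite subclasses}
Enumerate $\cF$ as $f_1,f_2,\ldots$, and let $Z(h)=\frac1n\sum_{i\le n}\sigma_ih(x_i)$ with $x_i$ i.i.d.\ from $p$. Put
\[
v_k=\inf_{h_1,\ldots,h_k\in L_\infty(p)}\bE\max_{j\le k}\bigl\{\|f_j-h_j\|_1+Z(h_j)\bigr\}.
\]
We claim that
\begin{equation}\label{eq:finite}
\oR_{n,p}(\cF)\le2\sup\nolimits_kv_k.
\end{equation}
The expectation defining $v_k$ dominates each of the two terms of
\[
\Phi_k(h)=\max_{j\le k}\|f_j-h_j\|_1+\fR_{n,p}(\{h_1,\ldots,h_k\}).
\]
So there is $h^k$ with $\Phi_k(h^k)\le2v_k+1/k$, and we may clip it to $[-1,1]$. Along a diagonal subsequence, each $h_j^k$ converges weakly in $L_2(p)$ to some $h_j$ with $|h_j|\le1$. For fixed $l$, the functional $\Phi_l$ is convex and continuous on $L_2(p)^l$, hence weakly lower semicontinuous. Also $\Phi_l\le\Phi_k$ for $l\le k$. Therefore $\Phi_l(h)\le2\sup_kv_k$, and letting $l\to\infty$ proves \eqref{eq:finite}.

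\paragraph{Step 3: duality}
Fix $k$. Let $q$ range over the measurable maps from $(x_i,\sigma_i)_{i\le n}$ to probability vectors on $\{1,\ldots,k\}$. These form a convex, weakly compact subset of an $L_2$ space. The function
\[
(h,q)\mapsto\bE\sum\nolimits_{j\le k}q_j\bigl\{\|f_j-h_j\|_1+Z(h_j)\bigr\}
\]
is convex and continuous in $h$, and affine and weakly continuous in $q$. By Sion's minimax theorem \cite{sion}, $\inf_h$ and $\max_q$ can be exchanged. Drawing an index $J$ from an optimal $q$, we get
\begin{equation}\label{eq:dual}
\inf\nolimits_h\bE\bigl[\|f_J-h_J\|_1+Z(h_J)\bigr]=v_k\ge0.
\end{equation}
If $\Pr(J=j)>0$, the functional $u\mapsto\bE[Z(u)\mid J=j]$ is bounded on $L_1(p)$. It therefore equals $\ip{\theta_j}{u}$ for some $\theta_j\in L_\infty(p)$. We must have $\|\theta_j\|_\infty\le1$. Otherwise some bounded $u$ has $\ip{\theta_j}{u}>\|u\|_1$, and taking $h_j=f_j-cu$ with $c\to\infty$ contradicts \eqref{eq:dual}.

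Taking $h_j=f_j$ in \eqref{eq:dual} gives $\bE\ip{\theta_J}{f_J}\ge v_k$. Let $\bar\theta_j=\theta_j-\ip{\theta_j}{1}$. Since $\bE|\ip{\theta_J}{1}|\le\bE|Z(1)|\le1/\sqrt n$,
\begin{equation}\label{eq:value}
\bE\ip{\bar\theta_J}{f_J}\ge v_k-1/\sqrt n.
\end{equation}
Moreover, $\cosh x\le1+2x^2/3$ on $[-1,1]$. For every fixed $u$ with $|u|\le1$, Jensen's inequality gives
\begin{equation}\label{eq:mgf}
\bE e^{n\ip{\theta_J}{u}}\le\bE e^{nZ(u)}=(\bE_\ru\cosh u)^n\le e^{2n\|u\|_2^2/3}.
\end{equation}

\paragraph{Step 4: information}
For a random variable $V$ jointly distributed with $J$, write $\theta^V=\bE[\theta_J\mid V]$ and $\bar\theta^V=\bE[\bar\theta_J\mid V]$. Let $\cI$ denote mutual information. The Donsker--Varadhan inequality states that $\bE_\mu[\phi]\le\mathrm{KL}(\mu\|\mu')+\ln\bE_{\mu'}[e^\phi]$. For each value of $V$, apply it to the conditional and unconditional laws of $J$, with $\phi(j)=n\ip{\theta_j}{\theta^V}$. Averaging and using \eqref{eq:mgf}, we get $n\bE\|\theta^V\|_2^2\le\cI(J;V)+\frac23n\bE\|\theta^V\|_2^2$. Hence
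\begin{equation}\label{eq:energy}
\bE\|\bar\theta^V\|_2^2\le\bE\|\theta^V\|_2^2\le\min\{3\cI(J;V)/n,\,1\}.
\end{equation}
For $t\in(0,\infty]$, define
\[
\rho(t)=\sup\Bigl\{\bE\sup\nolimits_{f\in\cF}\ip{\bar\theta^V}{f}\ \Big|\ \cI(J;V)\le t\Bigr\}.
\]
This function is finite and non-decreasing. By \eqref{eq:energy}, $\rho(1)\le\sqrt{3/n}$. By \eqref{eq:value}, $\rho(\infty)\ge v_k-1/\sqrt n$.

Take any $V$ with $\cI(J;V)\le t$, and let $a=\pin/4$. Given $V$, draw $\Xp$ from $\pp=(1+a\bar\theta^V)p$, conditionally independently of $J$. This distribution is admissible, because $\bar\theta^V$ has mean zero under $p$, $|\bar\theta^V|\le2$, and $\pi(1+\pin/2)\le1$. The data processing inequality, the bound of KL by the chi-squared divergence, and \eqref{eq:energy} give
\[
\cI(J;\Xp)\le\cI(V;\Xp)\le n\,\bE[\mathrm{KL}(\pp\|p)]\le na^2\bE\|\bar\theta^V\|_2^2\le\min\{t,n\}/4.
\]
For any rule $\widehat f$, the sequence $J,V,\Xp,\widehat f$ is a Markov chain. Consequently,
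\[
\bE\ip{\bar\theta^V}{\widehat f}=\bE\ip{\bar\theta_J}{\widehat f}=\bE\ip{\bar\theta^{\Xp}}{\widehat f}\le\rho(\min\{t,n\}/4).
\]
Here $\nu(f)=a\ip{\bar\theta^V}{f}$, and the supremum over admissible $\pp$ dominates the average over $V$. Optimizing over the choice of $V$ yields
\[
\Lambda_n\ge a\bigl(\rho(t)-\rho(\min\{t,n\}/4)\bigr).
\]
Let $l=\lfloor\log_4n\rfloor+1\le\ln(en)$. Sum this inequality over $t=\infty$ and $t=n/4^j$ for $1\le j<l$. The sum telescopes and $n/4^l<1$, so
\[
v_k\le4\ln(en)\Lambda_n/\pin+(1+\sqrt3)/\sqrt n.
\]
With \eqref{eq:finite}, this proves \eqref{eq:goal}. \qed

\subsection{Proof of Theorem~\ref{thm:gauss}}

We keep the notation and the scaling of the previous proof.

\paragraph{Upper bound}
Split a bounded function as $u=u_1+u_2$, where $u_1=u\mathbf{1}\{|u|\le1\}$. Then $\ip{\theta_J}{u_2}\le\|u_2\|_1\le\|u_2\|_2^2$. Applying \eqref{eq:mgf} to $u_1$ gives $\bE e^{n\ip{\theta_J}{u}}\le e^{n\|u\|_2^2}$ for every bounded $u$. The centered process $W_f=\sqrt n\ip{\bar\theta_J}{f}=\sqrt n\ip{\theta_J}{f-\bE_\ru f}$ therefore satisfies
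\[
\bE e^{c(W_f-W_{f'})}\le\exp\bigl(c^2\,\bE(\mathbb{G}(f)-\mathbb{G}(f'))^2\bigr)\qquad\text{for all }c\in\mathbb{R}.
\]
Talagrand's comparison theorem \cite[Section~8.6]{vershynin} states that a centered process with this property obeys $\bE\sup_fW_f\lesssim\bE\sup_f\mathbb{G}(f)$. By \eqref{eq:value}, $v_k\lesssim(\omega+1)/\sqrt n$. Now apply \eqref{eq:finite}.

\paragraph{Lower bound}
We use a standard local asymptotic argument. Fix $k$, and let $\mathbf{e}=(e_1,\ldots,e_l)$ be an orthonormal basis of the span of $f_j-\bE_\ru f_j$, $j\le k$. These functions are bounded. The map $\varphi(\xi)=\sup_{f\in\cF}\ip{\xi^\top\mathbf{e}}{f}$ is Lipschitz and positively homogeneous on $\mathbb{R}^l$. Let $\gamma$ be the standard Gaussian measure there, and fix $b>0$.

For large $n$, all distributions $(1+\xi^\top\mathbf{e}/\sqrt n)p$ with $\|\xi\|\le b$ are admissible. Let $\mathcal{L}_n(\xi)$ be the likelihood ratio of $n$ draws from such a distribution with respect to $p$. Integrating the non-negative regret of any rule over $\|\xi\|\le b$ gives
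\[
\sqrt n\Lambda_n\ge\int_{\|\xi\|\le b}\varphi\,d\gamma-\bE\,\varphi\Bigl(\int_{\|\xi\|\le b}\xi\,\mathcal{L}_n(\xi)\,d\gamma(\xi)\Bigr),
\]
where the expectation is over $x_1,\ldots,x_n$ drawn from $p$.

Let $Y_n=n^{-1/2}\sum_i\mathbf{e}(x_i)$, which converges in law to $\gamma$. By Taylor expansion and the law of large numbers, $\ln\mathcal{L}_n(\xi)=\xi^\top Y_n-\|\xi\|^2/2+o_p(1)$ uniformly on the ball. The bound $\bE[\mathcal{L}_n(\xi)^2]\le e^{b^2}$ provides uniform integrability. By Bayes' formula and homogeneity, the last expectation in the display converges to
\[
\bE\,\varphi\bigl(\bE[\xi\mathbf{1}\{\|\xi\|\le b\}\mid\xi+\xi']\bigr),
\]
where $\xi$ and $\xi'$ are independent with law $\gamma$. Let $b\to\infty$. Since $\bE[\xi\mid\xi+\xi']$ has the law of $\xi/\sqrt2$,
\[
\liminf\nolimits_n\sqrt n\Lambda_n\ge(1-1/\sqrt2)\,\bE\varphi(\xi)\ge(1-1/\sqrt2)\,\bE\max\nolimits_{j\le k}\mathbb{G}(f_j).
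\]
Let $k\to\infty$, and use Step~1 of the previous proof together with $(1-1/\sqrt2)/2>1/7$. \qed

\subsection{Proof of Corollary~\ref{cor:deep}}

Theorem~1 of \cite{golowich} bounds the empirical Rademacher complexity of the unclipped networks on $x_1,\ldots,x_k$ by
\[
(\sqrt{2D\ln2}+1)\,\frac Bk\Bigl(\sum\nolimits_{i\le k}\|x_i\|^2\Bigr)^{1/2}.
\]
Contraction and Jensen's inequality give $\fR_{\Nu,p}(\cG)\lesssim B(D\sum_{j\le d}\tau_j/\Nu)^{1/2}$.

Let $\Pi$ project onto the top $\min\{m,d\}$ eigenvectors of $\bE_\ru[XX^\top]$, and let $\cH=\{g\circ\Pi\mid g\in\cG\}$. The same argument gives $\fR_{m,p}(\cH)\lesssim B(D\sum_{j\le m}\tau_j/m)^{1/2}$. If $W_1$ is the first weight matrix of $g$, then
\[
\|g-g\circ\Pi\|_{L_1(p)}\le B_2\cdots B_D\,\bE_\ru\|W_1(X-\Pi X)\|\le B\sqrt{\tau_{m+1}}\le B\Bigl(\sum\nolimits_{j\le m}\tau_j/m\Bigr)^{1/2}.
\]
Hence $\oR_{m,p}(\cF)\le2L_\ell\oR_{m,p}(\cG)\lesssim L_\ell B(D\sum_{j\le m}\tau_j/m)^{1/2}$, and Theorem~\ref{thm:main} completes the proof. \qed

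\end{document}
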